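\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dgm}{\operatorname{dgm}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Modes and Persistence Diagrams below the Detection Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what can be learned about the modes and the persistence diagram of a density whose features are too small to be detected. Consider piecewise $\alpha$-H\"older densities on $[0,1]^d$ with modes separated by $h_0$, hence with up to order $N=h_0^{-d}$ modes. It is known that $n$ observations recover the modes when $s=nh_0^{2\alpha+d}\gtrsim\log n$, and cannot detect a mode when $s\ll1$. We prove that, for all $s$, the minimax risk for the number of modes is of order $N\exp(-\Theta(s+\log N/\log(e+s^{-1}\log N)))$. Counting to within any fixed fraction of $N$ thus takes polynomially fewer observations than detecting one mode. If discontinuities may be as numerous as modes, the exponent becomes $s+\sqrt{s\log N}$. The same method gives, up to logarithmic factors, the minimax rate for the persistence diagram of a H\"older density in Wasserstein distance, in every homological degree. Except for Lipschitz densities on the line, this rate is strictly faster than the best rate for estimating the bars one by one.
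\end{abstract}

\section{Introduction}
The number of modes of a density is a standard answer to the question of how many groups a population contains. The estimation of one mode goes back to Parzen \cite{Parzen}, and its minimax theory is well developed \cite{DL,AQZ}. For several modes, the guarantees of \cite{DK,JK,SiTo} concern salient modes, which are separated by wide and deep valleys. Persistent homology offers another route. Modes are the bars of the $H_0$-persistence diagram, and one keeps the bars that are longer than the noise level \cite{ToMATo,Fasy}.

Henneuse \cite{H} quantified how salient a mode has to be. For piecewise H\"older densities whose discontinuities have positive $\mu$-reach, that work recovers all modes once their separation $h_0$ exceeds a multiple of $(\log n/n)^{1/(2\alpha+d)}$. It also shows that, below $n^{-1/(2\alpha+d)}$, one mode cannot be told from two. This settles exact recovery. However, a density at the threshold can have polynomially many modes, and missing one of them says little about the error on their number. Discarding the short bars, as all these procedures do, may then discard almost every mode.

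The same issue arises for the whole diagram. A guiding question of \cite{H,Ha,Hb} is whether a diagram is easier to estimate than the function it comes from. On H\"older classes and in bottleneck distance it is not: the rate is the sup-norm rate \cite{BCKL,Ha}. But the bottleneck distance only sees the worst bar. Wasserstein distances see all of them, and on H\"older classes their worst-case error is driven by bars at the noise level. Stability theorems are available for these distances \cite{CEHM,ST}, as are minimax results for expected diagrams estimated from many independent diagrams \cite{DivLac,WKR}. We know of no minimax Wasserstein result for the diagram of a density.

Our tools come from the estimation of non-smooth functionals. Polynomial approximation and moment matching were developed in \cite{LNS,CL}. Related ideas estimate the support size of a discrete law from fewer samples than it has atoms \cite{VV,WY}, the sorted probabilities of such a law \cite{HJW}, and the number of components of a subsampled graph \cite{KW}. The closest result is that of Wu and Yang \cite{WY}. Our lower bounds follow their scheme, and the exponent in Theorem \ref{thm:dense} has the same form as theirs. Support size, however, is a sum of functions of one coordinate. Modes have unknown positions and shapes, and bars are not local at all.

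\subsection*{Contribution}
We show that features which cannot be detected can still be counted, and we determine how well. The procedure has three steps.
\begin{itemize}
\item Write the target as a sum of local rules, applied to the averages of the density over the cells of a grid, in a way that tolerates small perturbations.
\item Average each rule over a small artificial noise with band-limited law. This makes it analytic and barely changes the sum.
\item Estimate each averaged rule with almost no bias. These estimates are very noisy, but their errors cancel in the sum.
\end{itemize}
In effect, the rules are run on data less noisy than the sample.

Theorem \ref{thm:sparse} gives the minimax risk for the number of modes over the classes of \cite{H}, on both sides of the threshold, up to constants in the exponent. Theorem \ref{thm:dense} does the same when discontinuities can be as numerous as modes. They cost nothing above the threshold, but below it they raise the sample size needed by a polynomial factor. Theorem \ref{thm:W} treats the whole diagram in Wasserstein distance. With Proposition \ref{prop:one}, it shows that the diagram is strictly easier to estimate than the features it summarizes, already for H\"older densities.

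Section \ref{sec:back} recalls the background and Section \ref{sec:frame} sets the framework. Section \ref{sec:res} describes the procedures and states the results, which are proved in Section \ref{sec:proofs}. Three technical lemmas are proved in the Appendix.

\section{Background}\label{sec:back}
Throughout, $Q=[0,1]^d$, $|\cdot|$ is the Euclidean norm and $B(x,r)$ is an open ball.

\subsection{The $\mu$-reach}
Let $d_\Gamma$ be the distance to a compact set $\Gamma\subset\R^d$. For $x\notin\Gamma$, the generalized gradient $\nabla d_\Gamma(x)$ is the element of least norm in the convex hull of the unit vectors $(x-z)/d_\Gamma(x)$, where $z$ ranges over the nearest points of $x$ in $\Gamma$. When it is nonzero, the derivative of $d_\Gamma$ in its direction is $|\nabla d_\Gamma(x)|$. The \textbf{$\mu$-reach} of $\Gamma$ is $\inf\{d_\Gamma(x):x\notin\Gamma,\ |\nabla d_\Gamma(x)|<\mu\}$, see \cite{CCL}.

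\subsection{Persistence diagrams and Wasserstein distances}
Fix a degree $q\in\{0,\dots,d-1\}$ and a field of coefficients. We write $\dgm(f)$ for the degree-$q$ persistence diagram of the superlevel sets of $f:Q\to\R$, see \cite{CSGO}. The single infinite bar in degree $0$ is left out. A bar is a point (birth, death), and its length is birth minus death. The \textbf{Wasserstein distance} is given by
\[
W_p^p(\mathcal D,\mathcal D')=\inf_\gamma\sum_x\|x-\gamma(x)\|_\infty^p,
\]
where $\gamma$ ranges over the bijections between the two diagrams augmented with the diagonal. Taking $p=\infty$ gives the bottleneck distance $d_b$.

For $1/h$ an integer, let $G(h)$ be the regular grid of side $h$ on $Q$. Its closed cells $H_u$ have centers $c_u$, and $\bar f_u$ is the average of $f$ over $H_u$. An array $z=(z_u)$ gives to each face of the grid the largest value of the cells containing it. This defines $\dgm(z)$, which has at most $3^dh^{-d}$ points. We use three known facts.
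\begin{itemize}
\item \textbf{Sup-norm stability} \cite{CSGO}. For continuous functions, or step functions as above, $d_b(\dgm f,\dgm g)\le\|f-g\|_\infty$.
\item \textbf{Cellular stability} \cite{ST}. For two filtrations of a finite complex, $W_p^p$ is at most the sum over faces of the $p$-th powers of the differences of values. Hence $W_p^p(\dgm z,\dgm z')\le3^d\sum_u|z_u-z'_u|^p$.
\item \textbf{Pairing lemma} \cite{CEM}. Let $z$ be integer-valued. Let $\rk(i,j)$ be the rank of the boundary matrix from $(q+1)$-faces to $q$-faces, restricted to the faces with value in $[j,i]$. For $i>j$, the multiplicity of $(i,j)$ in $\dgm(z)$ is
\begin{equation}\label{eq:pair}
\nu_z(i,j)=\rk(i,j)-\rk(i-1,j)-\rk(i,j+1)+\rk(i-1,j+1).
\end{equation}
\end{itemize}
Let $\Sigma$ be the set of densities on $Q$ with $|f(x)-f(x')|\le L|x-x'|^\alpha$, where $0<\alpha\le1$. The next lemma is standard, see \cite{CEHM} for $\alpha=1$.

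\begin{lem}\label{lem:count}
Let $f\in\Sigma$, $p>d/\alpha$ and $t>0$. Then $\dgm(f)$ has $O(t^{-d/\alpha})$ bars longer than $t$, and the $p$-th powers of the other lengths sum to $O(t^{p-d/\alpha})$. On $G(h)$, we have $W_p^p(\dgm f,\dgm\bar f)\lesssim h^{\alpha p-d}$.
\end{lem}
\begin{proof}
We have $d_b(\dgm f,\dgm\bar f)\le L(\sqrt dh)^\alpha$, and $\dgm(\bar f)$ has $O(h^{-d})$ points. Taking $h^\alpha$ to be a small multiple of $t$ gives the first claim, and a dyadic sum gives the second. In a bottleneck matching, $O(h^{-d})$ pairs involve $\dgm(\bar f)$, and the remaining bars have length $O(h^\alpha)$. This gives the third claim.
\end{proof}

\section{Framework}\label{sec:frame}
We observe $n$ independent points with density $f$ on $Q$. A mode is a local maximum of $f$ on $Q$, and $k(f)$ is the number of modes. Fix $0<\alpha\le1$ and $0<C<L$. We work under the assumptions of \cite{H}.
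\begin{itemize}
\item \textbf{A1.} There are finitely many disjoint open sets $M_i\subset Q$, whose closures cover $Q$, such that $f$ is $(L,\alpha)$-H\"older on each $M_i$.
\item \textbf{A2.} The value $f(x)$ is the largest of the limits of $f|_{M_i}$ at $x$, over the $i$ with $x\in\overline{M_i}$. In particular, $f$ is upper semicontinuous.
\item \textbf{A3.} Every union of boundaries $\partial M_i$ has $\mu$-reach at least $R$.
\item \textbf{A4.} If $x$ is a mode and $x'\in Q\cap B(x,h_0)$, then $f(x)-f(x')\ge C|x-x'|^\alpha$.
\end{itemize}
Boundaries are taken in $\R^d$. We take $0<\mu\le1/\sqrt d$ and $R\le1/2$, so that the open cube is an admissible piece. We also assume $f\le\kappa$ for a fixed $\kappa\ge2$. Such a bound is automatic for fixed $R$ \cite{H}, but we will let $R$ tend to $0$. Let $S(h_0,R)$ be the resulting class, and
\[
\mathcal R(n,h_0,R)=\inf_{\hat k}\sup_{f\in S(h_0,R)}\E|\hat k-k(f)|,
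\]
where estimators may be randomized. The results are expressed through
\[
N=h_0^{-d},\qquad s=nh_0^{2\alpha+d},\qquad\Lambda=\frac{\log N}{\log(e+s^{-1}\log N)}.
\]
By A4, modes are at least $h_0$ apart, so $k(f)\lesssim N$. The number $s$ is the squared signal-to-noise ratio of one mode. Implicit constants depend only on $d,\alpha,L,C,\mu,\kappa,p$, and on $R$ when $R$ is fixed. For densities in $\Sigma$ we set $\kappa=1+Ld^{\alpha/2}$, which is a valid bound.

\section{Procedures and results}\label{sec:res}
The procedures are described for a Poisson process of intensity $nf$. Section \ref{sec:assemble} returns to a fixed sample size. Given a grid $G(h)$ and a unit of height $\tau$, let $Y_u$ be the number of points in $H_u$, and put
\[
y_u=\bar f_u/\tau,\qquad\vartheta=nh^d\tau,\qquad\sigma^2=\kappa/(nh^d\tau^2).
\]
The $Y_u$ are independent Poisson variables with means $\vartheta y_u$, and $y_u/\vartheta\le\sigma^2$.

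For an integer $m\ge2$, let $K$ be the probability density proportional to $(\sin(4z)/(4z))^{2m}$. Its characteristic function $\chi$ vanishes outside $[-8m,8m]$. The \textbf{artificial noise} $\xi=(\xi_u)$ has independent coordinates with density $K$. As in deconvolution \cite{SC}, we associate with $K$ a data-dependent kernel
\[
\widetilde K_Y(z)=\frac1{2\pi}\int\chi(\zeta)\,(1+i\zeta/\vartheta)^Ye^{-i\zeta z}\,d\zeta .
\]
For a bounded measurable function $A$ of the coordinates in a set $W$ of cells, define
\begin{equation}\label{eq:Ahat}
\widehat A=\int A(z)\prod_{u\in W}\widetilde K_{Y_u}(z_u)\,dz .
\end{equation}
Lemma \ref{lem:kernel} shows that $\widehat A$ is an unbiased estimator of $\E A(y+\xi)$.

\subsection{The number of modes}
\textbf{Calibration.} Take $\tau=C(h_0/32)^\alpha/8$. Let $h$ be the largest inverse of an integer such that $r_0=5\sqrt dh/\mu$ satisfies $r_0\le h_0/32$ and $Lr_0^\alpha\le\tau$. Then $h\asymp h_0$ and $\sigma^2\asymp1/s$.

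\medskip\noindent\textbf{Local rule.} The window of a cell $v$ is $W_v=\{u:|c_u-c_v|\le h_0/2\}$. It has at most $M$ cells, where $M$ is a constant. Set $A_v(z)=1$ if the two following conditions hold, and $A_v(z)=0$ otherwise.
\begin{itemize}
\item[(i)] The cell $v$ maximizes $z$ over $W_v$, ties being broken by a fixed order on the cells.
\item[(ii)] For all $u\in W_v$ with $|c_u-c_v|\ge h_0/4$, we have $z_u\le z_v-4$.
\end{itemize}

\noindent\textbf{Estimators.} For $s\ge\log N$ we use $\hat k_0=\sum_vA_v(Y/\vartheta)$. For $s<\log N$ and $R=h_0$ we use $\hat k_1=\sum_v\widehat A_v$. For $s<\log N$ and fixed $R$, we replace each function $y\mapsto\E A_v(y+\xi)$ by a Taylor polynomial, which we estimate without bias and then truncate. This gives an estimator $\hat k_2$, defined in \eqref{eq:k2}.

\begin{thm}\label{thm:sparse}
Fix $R$. There are positive constants $c_1,\dots,c_4,h_1$ such that, for all $n\ge1$ and $h_0\le h_1$,
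\begin{equation}\label{eq:main}
c_1Ne^{-c_2\Psi}\le\mathcal R(n,h_0,R)\le c_3Ne^{-c_4\Psi},
\end{equation}
with $\Psi=s+\Lambda$.
\end{thm}

\begin{thm}\label{thm:dense}
For $R=h_0$, the bounds \eqref{eq:main} hold with $\Psi=s+\sqrt{s\log N}$.
\end{thm}

When $s$ exceeds a large multiple of $\log N$, the risk tends to $0$ in both cases, which is the exact recovery of \cite{H}. When $s\asymp1$, no mode can be identified reliably, yet the risk in Theorem \ref{thm:sparse} is $N^{1-\Theta(1/\log\log N)}$. The thresholds for counting follow by substitution. For instance, $s=N^{-a}$ gives $s+\Lambda\to1/a$.

\begin{cor}
Let $h_0\to0$. For fixed small $\varepsilon$, let $n_\varepsilon$ be the smallest $n$ with $\mathcal R\le\varepsilon N$.
\begin{itemize}
\item For fixed $R$, we have $\mathcal R=o(N)$ if and only if $s\ge N^{-o(1)}$. Moreover,
\[ n_\varepsilon=h_0^{-(2\alpha+d)}\,N^{-\Theta(1/\log(1/\varepsilon))}. \]
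\item For $R=h_0$, we have $\mathcal R=o(N)$ if and only if $s\log N\to\infty$, that is, $h_0\gg(n\log n)^{-1/(2\alpha+d)}$. Moreover,
\[ n_\varepsilon\asymp h_0^{-(2\alpha+d)}\log^2(1/\varepsilon)/\log N. \]
\end{itemize}
\end{cor}
By comparison, detecting a single mode requires $n\gtrsim h_0^{-(2\alpha+d)}$. The error here is measured against $N$, so the gain concerns densities with many modes.

\subsection{The persistence diagram}
Let $p>d/\alpha$, so that total persistence is bounded on $\Sigma$. Put
\[
h_*=n^{-1/(2\alpha+d)},\qquad\delta_*=h_*^\alpha,\qquad N_*=h_*^{-d},\qquad\rho_n=N_*\delta_*^p=n^{-\frac{\alpha p-d}{2\alpha+d}}.
\]
Let $\hat f$ be the histogram on $G(1/\lceil1/h_*\rceil)$. Rosenthal's inequality gives
\begin{equation}\label{eq:hist}
\E\sum_u|\hat f_u-\bar f_u|^p\lesssim N_*\delta_*^p .
\end{equation}
By cellular stability and Lemma \ref{lem:count}, the plug-in estimator thus satisfies $\E W_p^p(\dgm\hat f,\dgm f)\lesssim\rho_n$. This corresponds to $N_*$ bars, each estimated at the usual rate $\delta_*$ for the density.

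Our estimator first uses \eqref{eq:Ahat} to estimate how many short bars lie at each place in the diagram. It then returns the diagram of a density in $\Sigma$ that fits both these counts and $\hat f$. The details are in Section \ref{sec:Wproof}.

\begin{thm}\label{thm:W}
Let $0\le q\le d-1$, $p>d/\alpha$ and $\mathcal W_n=\inf_{\widehat{\mathcal D}}\sup_{f\in\Sigma}\E W_p^p(\widehat{\mathcal D},\dgm f)$. If $(d,\alpha)\ne(1,1)$, then for $n$ large,
\[
\rho_n(\log n)^{-\gamma_1}\lesssim\mathcal W_n\lesssim\rho_n(\log n)^{-\gamma_2},
\]
where
\[
\gamma_1=p-\frac{\alpha p-d}{2\alpha+d},\qquad\gamma_2=\frac{\min(1/2,\ p-d/\alpha)}{8dp+10d+2p+8}>0 .
\]
If $d=\alpha=1$, then $\mathcal W_n\asymp\rho_n$.
\end{thm}
For every finite $p>d/\alpha$ the logarithm is therefore a gain, whereas it is a loss in the bottleneck rate $(\log n/n)^{\alpha/(2\alpha+d)}$. The last result shows that these gains are lost if features must be attributed to locations.

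\begin{prop}\label{prop:one}
(a) For small $h_0$, there are $J\asymp N$ points such that any rule deciding which of them are modes makes, for some $f\in S(h_0,R)$, at least $J(1-O(\sqrt s))/2$ errors in expectation.

(b) For large $n$, there are $J\asymp N_*$ disjoint regions and a family in $\Sigma$ whose members have one bar in each region, of length $l_j(f)$, such that any estimator satisfies $\sup_f\E\sum_j|\hat l_j-l_j(f)|^p\gtrsim\rho_n$.
\end{prop}

\section{Proofs of main results}\label{sec:proofs}
\subsection{Upper bounds in Theorems \ref{thm:sparse} and \ref{thm:dense}}
Let $f\in S(h_0,R)$, with $h_0\le R$ and $h_0$ small.

\subsubsection{Ingredient 1: geometry of the pieces}
The following lemma is all we use of A3. Part (a) is a variant of \cite[Lemma 3.1]{CCLT}. The proof is in Appendix \ref{app:geo}.

\begin{lem}\label{lem:geo}
(a) If $x\in\overline{M_i}$ and $0<r<R$, there is $x'$ with $|x'-x|\le2r/\mu$ and $B(x',r)\subset M_i$.

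(b) There is $\eta\in(0,1/2]$ such that, for fixed $R$ and all $r\le1$, the $r$-neighborhood of $\Gamma=\bigcup_i\partial M_i$ has volume $O(r^{d\eta})$.
\end{lem}
Given $x\in Q$, apply (a) with $r=2\sqrt dh$ and with a piece that realizes $f(x)$ in A2. The cell containing $x'$ lies in this piece, within distance $r_0$ of $x$. Hence
\begin{equation}\label{eq:thick}
\text{every $x\in Q$ has a cell $H_u\subset\overline B(x,r_0)$ with $\bar f_u\ge f(x)-\tau$.}
\end{equation}

\subsubsection{Ingredient 2: the local rule counts the modes}
\begin{lem}\label{lem:rule}
For every array $z$,
\[
\Big|\sum_vA_v(z)-k(f)\Big|\le M\cdot\#\{u:|z_u-y_u|>1\}.
\]
\end{lem}
\begin{proof}
Each coordinate affects at most $M$ rules. So it suffices to prove that $\sum_vA_v(z)=k(f)$ when $\|z-y\|_\infty\le1$. Recall that cells have diameter at most $r_0\le h_0/32$.

Suppose $A_v(z)=1$, and let $x\in Q$ satisfy $|x-c_v|=3h_0/8$. The cell $u$ given by \eqref{eq:thick} is subject to condition (ii). Therefore
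\[
f(x)\le\tau(y_u+1)\le\tau(z_u+2)\le\tau(z_v-2)<\bar f_v .
\]
It follows that the upper semicontinuous function $f$ attains its maximum over $Q\cap\overline B(c_v,3h_0/8)$ in the open ball. So $B(c_v,3h_0/8)$ contains a mode, and only one, since modes are $h_0$ apart.

Conversely, let $x$ be a mode. Let $v$ maximize $z$, with the tie-breaking order, among the cells with $|c_u-x|\le7h_0/8$. By \eqref{eq:thick}, $z_v\ge f(x)/\tau-2$. If $h_0/16\le|c_u-x|\le7h_0/8$, then A4 gives $\bar f_u\le f(x)-C(h_0/32)^\alpha$, so that $z_u\le f(x)/\tau-7$. Hence $|c_v-x|<h_0/16$, and $v$ satisfies (i) and (ii). Any other cell $v'$ with $|c_{v'}-x|<3h_0/8$ has $v$ in its window, and so fails (i). The cells with $A_v(z)=1$ are thus in bijection with the modes.
\end{proof}

\subsubsection{Ingredient 3: replacing the noise}
The next lemma is proved in Appendix \ref{app:kernel}.

\begin{lem}\label{lem:kernel}
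We have $\mathbb P(|\xi_u|>1)\le2^{-m}$. If $A$ depends on at most $M$ coordinates, takes values in a Euclidean space and has norm at most $1$, then
\[
\E\widehat A=\E A(y+\xi),\qquad\E\|\widehat A\|^2\le\big(88m\,e^{81\sigma^2m^2}\big)^M .
\]
\end{lem}
Put $G_v(y)=\E A_v(y+\xi)$. There are $O(N)$ cells, so Lemmas \ref{lem:rule} and \ref{lem:kernel} give
\begin{equation}\label{eq:bias}
\Big|\sum_vG_v(y)-k(f)\Big|\lesssim N2^{-m}.
\end{equation}

Away from the discontinuities, $G_v(y)$ can be estimated with a smaller variance. Call $v$ \emph{regular} if $B(c_v,h_0)$ does not meet $\Gamma$. This ball then lies in one piece. So the vector $x=(y_u-y_v)_{u\in W_v}$ satisfies $\|x\|_\infty\le B_0$, where $B_0=L(2h_0)^\alpha/\tau\ge1$ is a constant. The rule $A_v$ is unchanged when a constant is added to all coordinates. Hence $G_v(y)=G_v(x)$.

Let $D=\lceil8e^2mMB_0\rceil$. By random thinning, split the process into $D$ independent processes of intensity $nf/D$. Their cell counts give independent unbiased estimators $\hat x^1,\dots,\hat x^D$ of $x$. Define
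\[
\widehat P_v=\sum_{r=0}^{D-1}\frac1{r!}\,d^rG_v(0)[\hat x^1,\dots,\hat x^r],\qquad V=e^{8m}\big(M(B_0+2\sigma\sqrt D)\big)^D .
\]

\begin{lem}\label{lem:poly}
If $v$ is regular, then $|\E\widehat P_v-G_v(y)|\le2^{-m}$ and $\E\widehat P_v^2\le V^2$.
\end{lem}
\begin{proof}
The density $K$ has exponential type $8m$. Bernstein's inequality in $L^1$ gives $\|K^{(j)}\|_1\le(8m)^j$. Since $0\le A_v\le1$, it follows that at every point
\[
|d^rG_v[x^1,\dots,x^r]|\le(8m)^r\prod_{j\le r}\|x^j\|_1 .
\]
By independence, $\E\widehat P_v$ is the Taylor polynomial of $G_v$ of degree $D-1$, evaluated at $x$. The remainder is at most $(8mMB_0)^D/D!\le e^{-D}\le2^{-m}$.

Each $\|\hat x^j\|_1$ has $L^2$ norm at most $w=M(B_0+2\sigma\sqrt D)$, and $w\ge1$. So the $L^2$ norm of $\widehat P_v$ is at most $\sum_{r<D}(8mw)^r/r!\le e^{8m}w^D=V$.
\end{proof}
With $T=2^mV^2$, we set
\begin{equation}\label{eq:k2}
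\hat k_2=\sum_v\max\big(-T,\min(\widehat P_v,T)\big).
\end{equation}
This estimator does not need to know which cells are regular.

\subsubsection{Assembling the ingredients}\label{sec:assemble}
\emph{The case $s\ge\log N$.} Here $\Psi\le2s$ in both theorems. The Poisson tail bound gives $\mathbb P(|Y_u/\vartheta-y_u|>1)\le2e^{-1/(3\sigma^2)}$. By Lemma \ref{lem:rule}, $\E|\hat k_0-k(f)|\lesssim Ne^{-cs}$ for some $c>0$.

In the two remaining cases, $m$ is the integer part of a small multiple of $\Psi$. If $m<2$, then $\Psi$ is bounded and the estimator $0$ suffices. We also use that each term of $\hat k_1$ or $\hat k_2$ is independent of all but $M^2$ of the others.

\emph{The case $s<\log N$ and $R=h_0$.} Here $\Psi\le2\sqrt{s\log N}\le2\log N$. Take $m=\lfloor c\sqrt{s\log N}\rfloor$. Since $\sigma^2m^2\lesssim c^2\log N$, for $c$ small Lemma \ref{lem:kernel} gives $\E\widehat A_v^2\lesssim N^{1/2}$. Hence $\operatorname{Var}\hat k_1\lesssim N^{3/2}$. With \eqref{eq:bias}, the risk is $O(N2^{-m}+N^{3/4})$, as required.

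\emph{The case $s<\log N$ and $R$ fixed.} Here $s\le2\Lambda$ and $\Lambda\le\log N$. Take $m=\lfloor c\Lambda\rfloor$ with $c\le1$. Then
\[
\log T\lesssim m\log(e+m/s)\le c\Lambda\log(e+s^{-1}\log N)=c\log N ,
\]
so $T\le N^{\eta/2}$ for $c$ small. At a regular cell, truncation changes the mean by at most $V^2/T=2^{-m}$. By Lemma \ref{lem:geo}(b), there are $O(N^{1-\eta})$ other cells, and each has bias at most $T+1$. Finally $\operatorname{Var}\hat k_2\lesssim NT^2$. With \eqref{eq:bias} and Lemma \ref{lem:poly},
\[
\E|\hat k_2-k(f)|\lesssim N2^{-m}+N^{1-\eta}T+N^{1/2}T\lesssim N2^{-m}+N^{1-\eta/2},
\]
which is again the required bound.

\emph{Fixed sample size.} Draw a Poisson variable $n'$ with mean $n/2$. If $n'\le n$, apply the procedure to the first $n'$ points. Otherwise, which has probability at most $e^{-n/6}$, return $0$. Halving $n$ changes $\Psi$ by a bounded factor. Since $s\le n/N$, we have $\Psi\lesssim n$, so the additional error $O(Ne^{-n/6})$ is absorbed. \qed

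\subsection{Upper bound in Theorem \ref{thm:W}}\label{sec:Wproof}
For $d=\alpha=1$ the plug-in estimator suffices. Assume now $\alpha<d$, and let $n$ be large. We work again in the Poisson model, and return the empty diagram if $n'>n$. Let
\[
\omega=(\log n)^{1/(8dp+10d+2p+8)},\qquad m=\lceil\omega\rceil,\qquad\lambda=\lceil\omega^{p+2}\rceil,\qquad\ell=\lceil\omega^{4p+5}\rceil .
\]
Choose $h\asymp h_*\omega^{-1/\alpha}$ such that $1/(h\ell)$ is an integer, and put $\tau=h^\alpha\asymp\delta_*/\omega$. Since $d/\alpha<p$, we have $h^{-d}\lesssim N_*\omega^p$ and $\sigma^2\lesssim\omega^{p+2}$. We aim at a counting error of order
\[
\Delta_0=N_*\omega^{-p-1}.
\]

\subsubsection{Ingredient 1: counting the short bars}
Let $\xi'$ be $\xi$ conditioned on $\|\xi\|_\infty\le1$. For $g\in\Sigma$, consider the random integer array $z(g)=\lfloor\bar g/\tau+\xi'\rfloor$ on $G(h)$. By sup-norm stability, almost surely,
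\begin{equation}\label{eq:beta}
d_b\big(\dgm g,\ \tau\cdot\dgm z(g)\big)<\beta,\qquad\beta=(Ld^{\alpha/2}+3)\tau .
\end{equation}
Let $I$ be the set of integer pairs $(i,j)$ with $-1\le j<i\le\kappa/\tau+1$ and $i-j\le\lambda$. Let $\bar\nu_g\in\R^I$ be the vector of expected multiplicities $\E\nu_{z(g)}(i,j)$.

\begin{lem}\label{lem:nu}
There is an estimator $\hat\nu$ such that $\E\|\hat\nu-\bar\nu_f\|_1\lesssim\Delta_0$ for all $f\in\Sigma$.
\end{lem}
\begin{proof}
Cut the grid into blocks $b$ of $M=\ell^d$ cells. Let $A_b(z)\in\R^I$ list the multiplicities in the diagram of $\lfloor z\rfloor$ restricted to $b$. Then $\|A_b\|_1\le3^dM$. We take $\hat\nu=\sum_b\widehat A_b$ and bound three errors.

The first is the error of localization, which we treat by near-additivity of ranks, in the spirit of \cite{HST}. Compare the cubical complex of the grid with the disjoint union of the complexes of the blocks. In each of the two, delete the faces lying on the boundary of a block. There are $O(h^{-d}/\ell)$ of these. The remaining faces have the same values and the same boundary matrix in both complexes. Deleting a row or a column changes a rank by at most $1$. Moreover, a face of a given value enters at most $(\lambda+1)^2$ of the ranks $\rk(i,j)$ with $i-j\le\lambda$. By \eqref{eq:pair}, for every $z$,
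\[
\Big\|\nu_{\lfloor z\rfloor}|_I-\sum_bA_b(z)\Big\|_1\lesssim\lambda^2h^{-d}/\ell\lesssim\Delta_0 .
\]

The second comes from replacing $\xi$ by $\xi'$. On one block their laws are within $M2^{-m}$ in total variation. So $\sum_b\E A_b(y+\xi)$ changes by $O(h^{-d}M2^{-m})=O(\Delta_0)$ in $\ell^1$ norm.

The third is the stochastic error. We have $M\sigma^2m^2\lesssim\omega^{d(4p+5)+p+4}=\sqrt{\log n}$. Lemma \ref{lem:kernel} then gives $\E\|\widehat A_b\|_2^2\le n^{o(1)}$. The blocks are independent and $|I|\lesssim\lambda/\tau$, so
\[
\E\|\hat\nu-\E\hat\nu\|_1\le\big(|I|\,h^{-d}n^{o(1)}\big)^{1/2}\le N_*^{(1+\alpha/d)/2}n^{o(1)}.
\]
This is $O(\Delta_0)$ because $\alpha<d$.
\end{proof}

\subsubsection{Ingredient 2: gluing two matchings}
The counts will match most bars very precisely, and the histogram will match all bars roughly. The next lemma turns this into a single matching. It is proved in Appendix \ref{app:glue}.

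\begin{lem}\label{lem:glue}
Let $f,g\in\Sigma$, $\beta>0$ and $\Delta\ge0$. Suppose that, for every set $U$ of bars longer than $4\beta$ in one of the diagrams $\dgm f$ and $\dgm g$, the other has at least $|U|-\Delta$ points within distance $2\beta$ of $U$. Then, for all $\beta'\ge4\beta$,
\[
W_p^p(\dgm f,\dgm g)\lesssim\beta^{p-d/\alpha}+\Delta\,\beta'^{\,p}+\beta'^{\,-d/(2\alpha)}\,W_{2p}^p(\dgm f,\dgm g).
\]
\end{lem}

\subsubsection{Assembling the ingredients}
For $g\in\Sigma$, define
\[
\mathcal C(g)=\frac{\|\hat\nu-\bar\nu_g\|_1}{\Delta_0}+\frac{\sum_u|\hat f_u-\bar g_u|^{2p}}{N_*\delta_*^{2p}},
\]
where the sum is over the grid of $\hat f$. This criterion is continuous on the compact set $\Sigma$, because $\xi'$ has a density. Let $\hat g$ be a measurable minimizer. Our estimator is $\dgm\hat g$.

Put $Z=1+\mathcal C(f)$. By Lemma \ref{lem:nu} and by \eqref{eq:hist} with exponent $2p$, we have $\E Z\lesssim1$. Since $\mathcal C(\hat g)\le\mathcal C(f)$, cellular stability and Lemma \ref{lem:count} give
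\begin{equation}\label{eq:fit}
\|\bar\nu_f-\bar\nu_{\hat g}\|_1\lesssim Z\Delta_0,\qquad W_{2p}^{2p}(\dgm f,\dgm\hat g)\lesssim ZN_*\delta_*^{2p}.
\end{equation}

We check the hypothesis of Lemma \ref{lem:glue}, with the data fixed. Let $U\subset\dgm f$ consist of bars longer than $4\beta$. Remove those longer than $\lambda\tau/2\asymp\delta_*\omega^{p+1}$, and call the rest $U_0$. By Lemma \ref{lem:count}, we have removed $O(\Delta_0)$ bars.

Let $I_0$ be the set of $(i,j)\in I$ such that $\tau(i,j)$ is within $\beta$ of $U_0$. By \eqref{eq:beta}, the bars of $U_0$ are matched with distinct bars of $\tau\cdot\dgm z(f)$, with lengths in $(2\beta,\lambda\tau]$. Hence $|U_0|\le\nu_{z(f)}(I_0)$ almost surely. Averaging over $\xi'$,
\[
|U_0|\le\bar\nu_f(I_0)\le\bar\nu_{\hat g}(I_0)+O(Z\Delta_0).
\]
The points of $\tau I_0$ have length greater than $2\beta$. So, by \eqref{eq:beta} again, $\bar\nu_{\hat g}(I_0)$ is at most the number of points of $\dgm\hat g$ within $2\beta$ of $U$. The argument is symmetric in $f$ and $\hat g$. The hypothesis therefore holds with $\Delta=O(Z\Delta_0)$.

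Apply Lemma \ref{lem:glue} with $\beta'=\omega\delta_*$. With \eqref{eq:fit}, we obtain
\[
W_p^p(\dgm f,\dgm\hat g)\lesssim\rho_n\big(\omega^{-(p-d/\alpha)}+Z\omega^{-1}+Z^{1/2}\omega^{-1/2}\big).
\]
Taking expectations gives $\rho_n(\log n)^{-\gamma_2}$. \qed

\subsection{Lower bounds}
\subsubsection{Two general lemmas}
Consider functions $F_t=F_0+\sum_{j=1}^Jt_j\psi_j$ (almost everywhere), for $t\in[-T,T]^J$, where the $\psi_j$ have disjoint supports. Assume that $F_t\ge1/2$ and $Z_t=\int F_t\le2$, and put $f_t=F_t/Z_t$. The next two lemmas adapt the method of \cite{LNS,CL,WY}.

\begin{lem}\label{lem:mix}
(a) If $t$ and $t'$ differ only in coordinate $j$, then $\chi^2(f_t,f_{t'})\le16(t_j-t_j')^2\int\psi_j^2$.

(b) Let $w\ge80nT^2\max_j\int\psi_j^2$. Let $\pi_0,\pi_1$ be laws on $[-T,T]$ with the same moments up to order $D$, where
\begin{equation}\label{eq:D}
D\ge e^2w,\qquad D\log\frac D{ew}\ge2\log(8J).
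\end{equation}
Then the laws of the $n$-sample under the priors $\pi_0^{\otimes J}$ and $\pi_1^{\otimes J}$ are within $1/4$ in total variation.
\end{lem}
\begin{proof}
(a) Expanding the square gives $\chi^2(f_t,f_{t'})\le Z_{t'}Z_t^{-2}\int(F_t-F_{t'})^2/F_{t'}$.

(b) Consider a Poisson process of intensity $40nF_t$. By Chebyshev's inequality it has at least $n$ points, except with probability at most $1/18$. Choosing $n$ of them at random gives an $n$-sample from $f_t$. It thus suffices to bound by $1/8$ the distance between the two mixtures of Poisson processes.

These mixtures are products over the supports of the $\psi_j$. On one support, the likelihood ratios $\mathcal L_a$ of $t_j=a$ against $t_j=0$ satisfy $\E_0\mathcal L_a\mathcal L_{a'}=e^{aa'\varsigma}$, with $\varsigma=40n\int\psi_j^2/F_0\le w/T^2$. Hence
\[
\E_0\Big(\int\mathcal L_a\,d(\pi_1-\pi_0)\Big)^2=\sum_{r>D}\frac{\varsigma^r}{r!}\Big(\int a^r\,d(\pi_1-\pi_0)\Big)^2\le4\sum_{r>D}\frac{w^r}{r!}\le4\Big(\frac{ew}D\Big)^D .
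\]
The total variation distance is therefore at most $J(ew/D)^{D/2}\le1/8$.
\end{proof}

\begin{lem}\label{lem:priors}
Let $0<a<b$ and $D\ge1$. There are laws $\pi_0$ on $[a,b]$ and $\pi_1$ on $\{0\}\cup[a,b]$, with the same moments up to order $D$, such that
\[
\pi_1(\{0\})\ge\Big(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\Big)^D .
\]
\end{lem}
\begin{proof}
Let $a_0<\dots<a_D$ be the extremal points of the Chebyshev polynomial $T_D$ rescaled to $[a,b]$, and let $\mathsf l_i$ be the Lagrange polynomials at these points. The signed measure $\delta_0-\sum_i\mathsf l_i(0)\delta_{a_i}$ annihilates all polynomials of degree at most $D$. The signs of the $\mathsf l_i(0)$ alternate, so
\[
\sum_i|\mathsf l_i(0)|=T_D\Big(\frac{b+a}{b-a}\Big)\le\Big(\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\Big)^D .
\]
Its positive and negative parts both have mass $(1+\sum_i|\mathsf l_i(0)|)/2$. Normalizing them gives $\pi_1$ and $\pi_0$.
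\end{proof}

\subsubsection{Lower bounds in Theorems \ref{thm:sparse} and \ref{thm:dense}}
\textbf{A continuous family.} Fix $C<a<b<L$, and let $\phi(x)=(h_0^\alpha-|x|^\alpha)_+$ and $\mathbf1=(1,\dots,1)$. Choose $J\asymp N$ points $x_j$ such that the balls $\overline B(x_j,h_0)$ are disjoint, lie in $Q$ and avoid $\overline B(\mathbf1,h_0)$. For $t_j\in\{0\}\cup[a,b]$, let
\begin{equation}\label{eq:fam1}
F_t(x)=1+h_0\langle\mathbf1,x\rangle+a\,\phi(x-\mathbf1)+\sum_jt_j\phi(x-x_j).
\end{equation}
Inside an active bump and away from its center, moving towards the center increases $F_t$, since $a\alpha>\sqrt dh_0$ for small $h_0$. Where the bumps vanish, increasing a coordinate increases $F_t$. So the modes are $\mathbf1$ and the $x_j$ with $t_j\ne0$. They satisfy A4 with constant $a-\sqrt dh_0$, the H\"older constant is at most $b+dh_0$, and $Z_t\to1$ uniformly as $h_0\to0$. Hence $f_t\in S(h_0,R)$ for small $h_0$, with a single piece.

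Two members of this family whose counts differ by one, Lemma \ref{lem:mix}(a) and the two-point bound \cite[Theorem 2.2]{Tsy} give
\begin{equation}\label{eq:two}
\mathcal R\ge\tfrac18e^{-O(s)} .
\end{equation}
In both theorems $s\le\Psi$. So \eqref{eq:two} proves the lower bound whenever $\log N\lesssim1+\Psi$, and in particular when $s\ge\log N$. From now on, $s<\log N$.

\medskip\noindent\textbf{Reduction.} Suppose that we have a family in the class with $J\asymp N$ and $k(f_t)=k_0+\#\{j:t_j\ne0\}$. Suppose also that we have priors satisfying Lemma \ref{lem:mix}(b), with $\pi_0(\{0\})=0$ and $\varpi=\pi_1(\{0\})\ge e^{-O(1+\Psi)}$.

If $J\varpi<16$, then $\log N\lesssim1+\Psi$ and we are done. Otherwise, $k=k_0+J$ under the first prior. Under the second, Chebyshev's inequality gives $k\le k_0+J-J\varpi/2$ with probability at least $3/4$. Consider the test that compares $\hat k$ with $k_0+J-J\varpi/4$. Its two error probabilities sum to at least $3/4$. So under one of the priors, $|\hat k-k|\ge J\varpi/4$ with probability at least $1/4$. This gives $\mathcal R\ge J\varpi/16$, as required.

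\medskip\noindent\textbf{Theorem \ref{thm:sparse}.} Use the family \eqref{eq:fam1}, with $w$ a constant multiple of $s$, and the priors of Lemma \ref{lem:priors} with $D=\lceil c\Lambda\rceil$. Put $x=s^{-1}\log N\ge1$. Then
\[
D/w\gtrsim cx/\log(e+x)\gtrsim c\sqrt{e+x}.
\]
For $c$ large, this gives $D\ge e^2w$ and $D\log(D/(ew))\ge(c/2)\log N$, so \eqref{eq:D} holds. Since $\varpi\ge e^{-O(D)}$, the reduction applies.

\medskip\noindent\textbf{Theorem \ref{thm:dense}.} Jumps allow a much wider range of amplitudes. Let $\ell=1/\lfloor1/(8h_0)\rfloor\in[8h_0,16h_0]$ and
\[
g(x)=1-a\dist(x,\ell\mathbb Z^d)^\alpha,\qquad t_0=2a(9\sqrt dh_0)^\alpha .
\]
Form $J=\lfloor\ell^{-d}/2\rfloor$ disjoint pairs of cells of $G(\ell)$. At the centers of the two cells of pair $j$, place balls $B_j^+$ and $B_j^-$ of radius $h_0$. Mark a point $x_j^\pm$ on each of the two spheres. Let $F_t=g$ outside the balls, and on $B_j^\pm$ let $F_t$ equal
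\[
\varphi_j^\pm(x)=1-t_0/2\pm t_j-a|x-x_j^\pm|^\alpha .
\]
On the spheres take the larger of the two values, as A2 requires. Here $\psi_j=\mathbf 1_{B_j^+}-\mathbf 1_{B_j^-}$. The pieces are the balls and the rest of the open cube. The spheres are at distance at least $3h_0$ from each other and from $\partial Q$, so A3 holds with $R=h_0$.

We now list the modes. Suppose $F_t(x)=\varphi_j^\pm(x)$, with $x\in\overline{B_j^\pm}$ and $x\ne x_j^\pm$. Then moving towards $x_j^\pm$ increases $F_t$. Suppose $F_t(x)=g(x)$, with $x$ outside the open balls and not in $\ell\mathbb Z^d$. Then moving towards a nearest lattice point increases $F_t$. Indeed, on a sphere with outer unit normal $\mathsf n$, this displacement has normal component $\ell\|\mathsf n\|_1/2-h_0>0$, so it leaves the ball.

The lattice points are modes and satisfy A4 with constant $a$. It remains to examine the marked points. If $\pm t_j\le0$, then $\varphi_j^\pm<\min g$, so $F_t=g$ at $x_j^\pm$ and this point is not a mode. If $\pm t_j\ge t_0$, then $\varphi_j^\pm(x_j^\pm)\ge\max g+ah_0^\alpha$, so $x_j^\pm$ is a mode and satisfies A4 with constant $a$. Thus, if each $t_j$ is zero or has $|t_j|\ge t_0$, we have $k(f_t)=k_0+\#\{j:t_j\ne0\}$, where $k_0$ is the number of lattice points in $Q$.

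Let $\theta=2\min(\sqrt{s^{-1}\log N},\log N)\ge2$ and $T=\theta t_0$. Then $T\to0$ as $h_0\to0$. So $F_t\to1$ uniformly, and these $f_t$ belong to $S(h_0,h_0)$ for small $h_0$. We may take for $w$ a constant multiple of $\log N$. Then \eqref{eq:D} holds with $D=\lceil c\log N\rceil$ and $c$ large. Draw $t_j^2$ from the priors of Lemma \ref{lem:priors} on $[t_0^2,T^2]$, and give $t_j$ a symmetric sign. The moments of $t_j$ match up to order $D$, and
\[
\varpi\ge\Big(\frac{\theta-1}{\theta+1}\Big)^D\ge e^{-4D/\theta}\ge e^{-O(1+\sqrt{s\log N})}.
\]
The reduction concludes the proof. \qed

\subsubsection{Lower bounds in Theorem \ref{thm:W}, and Proposition \ref{prop:one}}
For small $h$, choose a point $S_0$ and $J\asymp h^{-d}$ sets $S_1,\dots,S_J$ whose closed $h$-neighborhoods are disjoint and lie in $Q$. For $j\ge1$, the set $S_j$ is a round $q$-sphere of radius $2h$ if $q\ge1$, and a point if $q=0$. Put $\psi_j=(h^\alpha-\dist(\cdot,S_j)^\alpha)_+$ and
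\begin{equation}\label{eq:fam3}
F_t=1+L\psi_0+\sum_{j\ge1}t_j\psi_j,\qquad t_j\in[L/4,L/2].
\end{equation}
Then $f_t\in\Sigma$ and $1\le Z_t\le1+Lh^\alpha$. Above level $1$, the superlevel sets of $F_t$ are disjoint unions of tubes around some of the $S_j$. At level $1$ they fill $Q$. So $\dgm f_t$ has exactly one bar for each $j\ge1$, of length $t_jh^\alpha/Z_t$.

Take $h=(\log n/n)^{1/(2\alpha+d)}$, so that we may take $w\asymp\log n$. Then \eqref{eq:D} holds with $D=\lceil c\log n\rceil$ and $c$ large. Let $a_0<\dots<a_{D+1}$ be equally spaced from $L/4$ to $L/2$. Let $\pi_0$ and $\pi_1$ put mass $2^{-D}\binom{D+1}i$ on the $a_i$ with $i$ even and odd, respectively. Their moments agree up to order $D$.

Since $h^\alpha=o(1/D)$, every bar arising under one prior is at distance at least of order $h^\alpha/D$ from the diagonal and from every bar arising under the other. So any two such diagrams satisfy $W_p^p\gtrsim J(h^\alpha/D)^p$. By Lemma \ref{lem:mix}(b) and the triangle inequality,
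\[
\mathcal W_n\gtrsim h^{\alpha p-d}(\log n)^{-p}=\rho_n(\log n)^{-\gamma_1}.
\]

Now let $d=\alpha=1$, $\theta=\min(L,1)/4$ and $h=cn^{-1/3}$. Let $\psi$ be continuous, vanish outside $[0,4h]$, and have slopes $3\theta$, $-3\theta$, $3\theta$ on $[0,h]$, $[h,3h]$, $[3h,4h]$. For $J=\lfloor1/(8h)\rfloor$ and $t\in\{0,1\}^J$, the function
\[
f_t(x)=1+\theta(x-1/2)+\sum_{j=0}^{J-1}t_j\psi(x-8hj)
\]
belongs to $\Sigma$. Its diagram consists of the points $(v_j+4\theta h,v_j)$ with $t_j=1$, where $v_j=1+\theta(8hj-1/2)$. These points are at distance at least $2\theta h$ from each other and from the diagonal. Hence $W_p^p(\dgm f_t,\dgm f_{t'})\gtrsim h^p\|t-t'\|_1$. For $c$ small, Lemma \ref{lem:mix}(a) and Assouad's lemma \cite[Theorem 2.12]{Tsy} give $\mathcal W_n\gtrsim h^{p-1}\asymp\rho_n$.

Proposition \ref{prop:one} also follows from Assouad's lemma. For (a), use \eqref{eq:fam1} with $t_j\in\{0,a\}$. By Lemma \ref{lem:mix}(a) and Pinsker's inequality, changing one coordinate changes the law of the sample by $O(\sqrt s)$ in total variation. For (b), use \eqref{eq:fam3} with $t_j\in\{L/4,L/2\}$ and $h$ a small multiple of $h_*$. This distance is then at most $1/2$, while the lengths arising from the two values of $t_j$ differ by order $\delta_*$. \qed

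\section{Discussion}
Mode inference has more than one threshold. Finding all the modes requires $s$ of order $\log N$, and finding most of them requires $s$ at least of order $1$. Counting them with error $o(N)$ only requires $s\ge N^{-o(1)}$, or $s\gg1/\log N$ when discontinuities are dense. Likewise, the bars inside the usual noise band carry information that can be recovered, and recovering it improves the Wasserstein rate. The only exception is $d=\alpha=1$, where each bar can sit at its own height and there is nothing to average.

Several questions remain open. We have not determined the constants in the exponent of \eqref{eq:main}, nor the risk for $R$ between $h_0$ and a constant. Theorem \ref{thm:W} gives the exact power of $n$ and the sign of the logarithmic correction, but not the exact power of the logarithm. Finally, the procedures use the parameters of the class and involve large constants, and the minimization defining $\hat g$ is not an efficient algorithm. They show what is statistically possible, and practical versions remain to be found.

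\begin{thebibliography}{99}\small
\bibitem{AQZ} E. Arias-Castro, W. Qiao and L. Zheng. Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. \emph{Electron. J. Stat.} 16, 2022.
\bibitem{BCKL} P. Bubenik, G. Carlsson, P. Kim and Z. Luo. Statistical topology via Morse theory, persistence and nonparametric estimation. \emph{Contemp. Math.} 516, 2010.
\bibitem{CL} T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 2011.
\bibitem{CCL} F. Chazal, D. Cohen-Steiner and A. Lieutier. A sampling theory for compact sets in Euclidean space. \emph{Discrete Comput. Geom.} 41, 2009.
\bibitem{CCLT} F. Chazal, D. Cohen-Steiner, A. Lieutier and B. Thibert. Shape smoothing using double offsets. \emph{ACM Symp. Solid and Physical Modeling}, 2007.
\bibitem{CSGO} F. Chazal, V. de Silva, M. Glisse and S. Oudot. \emph{The Structure and Stability of Persistence Modules}. Springer, 2016.
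\bibitem{ToMATo} F. Chazal, L. Guibas, S. Oudot and P. Skraba. Persistence-based clustering in Riemannian manifolds. \emph{J. ACM} 60, 2013.
\bibitem{CEHM} D. Cohen-Steiner, H. Edelsbrunner, J. Harer and Y. Mileyko. Lipschitz functions have $L_p$-stable persistence. \emph{Found. Comput. Math.} 10, 2010.
\bibitem{CEM} D. Cohen-Steiner, H. Edelsbrunner and D. Morozov. Vines and vineyards by updating persistence in linear time. \emph{Symp. Computational Geometry}, 2006.
\bibitem{DK} S. Dasgupta and S. Kpotufe. Optimal rates for $k$-NN density and mode estimation. \emph{NeurIPS}, 2014.
\bibitem{DivLac} V. Divol and T. Lacombe. Estimation and quantization of expected persistence diagrams. arXiv:2105.04852, 2021.
\bibitem{DL} D. Donoho and R. Liu. Geometrizing rates of convergence, III. \emph{Ann. Statist.} 19, 1991.
\bibitem{Fasy} B. Fasy, F. Lecci, A. Rinaldo, L. Wasserman, S. Balakrishnan and A. Singh. Confidence sets for persistence diagrams. \emph{Ann. Statist.} 42, 2014.
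\bibitem{HJW} Y. Han, J. Jiao and T. Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. \emph{COLT}, 2018.
\bibitem{H} H. Henneuse. Persistence-based modes inference. arXiv:2407.15449, 2024.
\bibitem{Ha} H. Henneuse. Persistence diagram estimation of multivariate piecewise H\"older-continuous signals. arXiv:2403.19396, 2024.
\bibitem{Hb} H. Henneuse. Persistence diagram estimation: beyond plug-in approaches. arXiv:2405.18005, 2024.
\bibitem{HST} Y. Hiraoka, T. Shirai and K. D. Trinh. Limit theorems for persistence diagrams. \emph{Ann. Appl. Probab.} 28, 2018.
\bibitem{JK} H. Jiang and S. Kpotufe. Modal-set estimation with an application to clustering. \emph{AISTATS}, 2017.
\bibitem{KW} J. Klusowski and Y. Wu. Estimating the number of connected components in a graph via subgraph sampling. \emph{Bernoulli} 26, 2020.
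\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem{LP} L. Lov\'asz and M. Plummer. \emph{Matching Theory}. North-Holland, 1986.
\bibitem{Parzen} E. Parzen. On estimation of a probability density function and mode. \emph{Ann. Math. Statist.} 33, 1962.
\bibitem{SiTo} K. Sinha and C. Tosh. Optimal rates for density and mode estimation with expand-and-sparsify representations. arXiv:2602.06175, 2026.
\bibitem{ST} P. Skraba and K. Turner. Wasserstein stability for persistence diagrams. arXiv:2006.16824, 2020.
\bibitem{SC} L. Stefanski and R. Carroll. Deconvoluting kernel density estimators. \emph{Statistics} 21, 1990.
\bibitem{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{VV} G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{STOC}, 2011.
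\bibitem{WKR} W. Wu, J. Kim and A. Rinaldo. On the estimation of persistence intensity functions and linear representations of persistence diagrams. arXiv:2310.11982, 2023.
\bibitem{WY} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47, 2019.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:geo}}\label{app:geo}
(a) By a limit argument we may assume $x\in M_i$. Write $\varrho$ for the distance to $\partial M_i$. If $\varrho(x)\ge r$, take $x'=x$. Otherwise, let $x'$ maximize $\varrho(x')-\frac\mu2|x'-x|$ over $\overline{M_i}\cap\{\varrho\le r\}$. The maximum is at least $\varrho(x)>0$. So $x'\in M_i$ and $|x'-x|\le2r/\mu$. If $\varrho(x')<r$, then by A3, moving along the generalized gradient increases $\varrho$ at rate at least $\mu$. This contradicts maximality. Hence $\varrho(x')=r$, and $B(x',r)\subset M_i$.

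(b) Fix an integer $b>8\sqrt d/\mu$. Cut a cube of side $t\le R$ contained in $Q$ into $b^d$ equal subcubes. Apply (a) at its center with $r=\mu t/8$. The subcube containing $x'$ lies in a piece, so it misses $\Gamma$. By induction, $O((b^d-1)^j)$ cells of $G(b^{-j})$ meet $\Gamma$. Taking $b^{-j}\asymp r$ bounds the volume of the $r$-neighborhood of $\Gamma$ by $O((1-b^{-d})^j)$, which is a positive power of $r$. \qed

\section{Proof of Lemma \ref{lem:kernel}}\label{app:kernel}
For $|z|\le1/(4\sqrt m)$ we have $(\sin(4z)/(4z))^{2m}\ge(1-1/(6m))^{2m}\ge2/3$. So the normalizing factor of $K$ is at most $3\sqrt m$, and $K(z)\le3\sqrt m\,(4|z|)^{-2m}$. Integrating gives $\mathbb P(|\xi_u|>1)\le2^{-m}$ and $\E|\xi_u|\le2$. In particular, $|\chi|\le1$ and $|\chi'|\le2$.

Let $Y$ be Poisson with mean $\vartheta y$, where $y/\vartheta\le\sigma^2$. Define the entire function $U(\zeta)=(1+i\zeta/\vartheta)^Ye^{-i\zeta y}$. The generating function of $Y$ gives, for all complex $\zeta$,
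\[
\E U(\zeta)=1,\qquad\E|U(\zeta)|^2=e^{y|\zeta|^2/\vartheta}\le e^{\sigma^2|\zeta|^2}.
\]
The first identity yields $\E\widetilde K_Y(z)=K(z-y)$. By Cauchy's formula on circles of radius $1$, both $\E|U|^2$ and $\E|U'|^2$ are at most $e^{81\sigma^2m^2}$ on $[-8m,8m]$.

The function $z\mapsto\widetilde K_Y(y+z)$ is real and has Fourier transform $\chi U$. By the Cauchy--Schwarz and Plancherel formulas,
\[
\|\widetilde K_Y\|_1^2\le\pi\int(1+z^2)\widetilde K_Y(y+z)^2\,dz=\frac12\int\big(|\chi U|^2+|(\chi U)'|^2\big)\le\frac12\int_{-8m}^{8m}\big(9|U|^2+2|U'|^2\big).
\]
Hence $\E\|\widetilde K_Y\|_1^2\le88m\,e^{81\sigma^2m^2}$. Finally $\|\widehat A\|\le\prod_u\|\widetilde K_{Y_u}\|_1$, and the factors are independent. This gives the second moment bound and justifies the use of Fubini's theorem for the mean. \qed

\section{Proof of Lemma \ref{lem:glue}}\label{app:glue}
We use two facts on finite bipartite graphs \cite[Chapter 1]{LP}. The first is the defect form of Hall's theorem: if every subset $U$ of a set $X$ of left vertices has at least $|U|-\Delta$ neighbors, some matching covers all but at most $\Delta$ points of $X$. The second is the Mendelsohn--Dulmage theorem: if one matching covers a set of left vertices and another covers a set of right vertices, a single matching covers both sets.

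Write $\mathcal D=\dgm f$ and $\mathcal D'=\dgm g$. Let $X$ and $X'$ be their sets of bars longer than $4\beta$, which have size $O(\beta^{-d/\alpha})$. By Hall's theorem, there is a partial matching $\mathcal M_1$ of $X$ into $\mathcal D'$, with edges of length at most $2\beta$, that misses at most $\Delta$ points of $X$. Define $\mathcal M_2$ likewise for $X'$. The cost of $\mathcal M_1\cup\mathcal M_2$, meaning the sum of the $p$-th powers of its edge lengths, is $O(\beta^{p-d/\alpha})$.

Take a bijection that is optimal for $W_{2p}$ up to a factor $2$. Let $\mathcal M_3$ be the set of its pairs that contain a bar longer than $\beta'$, including pairs with the diagonal. There are $O(\beta'^{\,-d/\alpha})$ of them. By the Cauchy--Schwarz inequality, their cost is $O(\beta'^{\,-d/(2\alpha)}W_{2p}^p(\mathcal D,\mathcal D'))$.

Let $\mathcal G$ be the bipartite graph formed by $\mathcal M_1$, $\mathcal M_2$ and the off-diagonal pairs of $\mathcal M_3$. Start from the off-diagonal pairs of $\mathcal M_3$ that meet $X$, and augment them to a maximum matching of $X$ into $\mathcal D'$ in $\mathcal G$. Augmentation never uncovers a vertex. The result therefore covers every point of $X$ that $\mathcal M_3$ pairs off the diagonal. Being at least as large as $\mathcal M_1$, it misses at most $\Delta$ points of $X$. Do the same for $X'$. By the Mendelsohn--Dulmage theorem, one matching in $\mathcal G$ has these properties on both sides. Its cost is at most the total cost of $\mathcal G$.

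Send all the uncovered bars to the diagonal. Those of length at most $4\beta$ cost $O(\beta^{p-d/\alpha})$, by Lemma \ref{lem:count}. At most $2\Delta$ of them have length in $(4\beta,\beta']$, and these cost at most $2\Delta\beta'^{\,p}$. The longer ones are paired with the diagonal in $\mathcal M_3$, so their cost is at most that of $\mathcal M_3$. Adding these bounds proves the lemma. \qed

\end{document}
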